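# Fisher Equilibrium Price with Logarithmic Utility Functions and Subsistence Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact Fisher equilibrium for the logarithmic utility functions $\sum_j a_{ij}\ln(x_{ij}+\epsilon_{ij})$ when some shifts $\epsilon_{ij}$ are negative, so that they represent subsistence needs. Markets are assumed to satisfy a solvency condition, which guarantees an equilibrium. Suppose that needs take at most a fixed fraction $\rho<1$ of each good. We prove that the problem is PPAD-complete with only three negative shifts if $\rho>2/3$, and with only four if $\rho>1/2$. None of these four numbers can be lowered unless PPAD is solvable in polynomial time: we give polynomial time algorithms for $\rho\le 1/2$, for two buyers with needs, and for three such buyers when $\rho<2/3$.

## 1 Introduction

In a Fisher market, $n$ buyers bring fixed budgets to buy $m$ divisible goods, and one looks for prices at which their optimal purchases exhaust the supply. Chen, Deng, Sun and Yao [4] studied the utility functions $\sum_j a_{ij}\ln(x_{ij}+\epsilon_{ij})$ with positive weights $a_{ij}$ and positive shifts $\epsilon_{ij}$. They described equilibrium by piecewise linear equations and solved these in polynomial time when $n$ or $m$ is constant. With positive shifts the goods are gross substitutes, and later convex programming methods do not need bounded $n$ or $m$ (see [9, 6]).

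This leaves the restriction on signs. A negative shift is an amount that the buyer must consume whatever the price. Such needs define the Stone–Geary preferences [14, 22], which are widely used in applied equilibrium models. The equations of [4] remain piecewise linear, but the diagonal dominance behind their Lemma 5 can fail.

Fisher equilibrium is PPAD-complete for separable piecewise linear concave utilities [8, 23], even with constant error [11]. Chen, Paparas and Yannakakis [7] derive hardness for exchange markets from a failure of monotonicity. These reductions use a growing number of agents who violate gross substitutability. We know of no earlier hardness result for logarithmic utilities.

In this paper we show that three negative shifts are enough for hardness, and we locate the boundary. Suppose that at most $k$ buyers have needs, and that needs take at most a fixed fraction $\rho<1$ of each good. The numbers $n$ and $m$ are unrestricted. For exact equilibrium in solvent markets (Definition 1), we prove the following.

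| Buyers with needs | Polynomial time | PPAD-complete |
|---|---|---|
| $k\le2$ | every $\rho$ | — |
| $k=3$ | $\rho<2/3$ | $\rho>2/3$ |
| $k\ge4$, or unbounded | $\rho\le1/2$ | $\rho>1/2$ |

Only the point $k=3$, $\rho=2/3$ is left undecided. The hard markets satisfy all the sign assumptions of [4], except that three, or four, of their $nm$ shifts are negative.

The threshold $2/3$ needs a new algorithm, because above $1/2$ there may be exponentially many isolated equilibria. We reduce three buyers with needs to a vector field in the plane whose divergence is positive when $\rho<2/3$. Bendixson's criterion [1] says that such a field has no periodic orbits. We prove an algorithmic counterpart: if the divergence is at least a fixed fraction of the Lipschitz constant, and the field points outward on a square, then a $\nu$-approximate zero can be found with $O(\log^4(1/\nu))$ evaluations. Without the divergence condition, exponentially many evaluations in $\log(1/\nu)$ are necessary [17]. The reduction to the plane is in the spirit of Hirsch's theory of competitive systems [16]; see also [18] for Bendixson's criterion in higher dimensions.

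Section 2 states the problem. Section 3 reduces it to a fixed point problem in dimension $k$. Section 4 proves the lower bounds and Section 5 gives the algorithms. Section 6 discusses what remains.

## 2 A Fisher Equilibrium Problem with Needs

Buyer $i$ has budget $e_i>0$, and good $j$ has supply $q_j>0$. The utility of buyer $i$ is
$$u_i(x_i)=\sum_{j:\,a_{ij}>0}a_{ij}\ln(x_{ij}+\epsilon_{ij}),$$
defined on the bundles $x_i\ge0$ for which all the arguments are positive. All data are rational and written in binary. We allow $a_{ij}=0$, in which case $\epsilon_{ij}=0$, but every buyer and every good has some positive weight. A market is *strict* if all weights are positive and no shift is zero. A vector $p>0$ is an *equilibrium price* if every buyer has an optimal affordable bundle and these bundles sum to $q$.

Write $t^+=\max(t,0)$. The *need* of buyer $i$ for good $j$ is $\gamma_{ij}=(-\epsilon_{ij})^+$, and she is *needy* if the vector $\gamma_i$ is nonzero. The *subsistence share* of the market is $\max_j\sum_i\gamma_{ij}/q_j$. We assume it is less than 1, so that $\hat q_j=q_j-\sum_i\gamma_{ij}$ is positive.

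Following [4], give each buyer a "bias factor" $\lambda_i\ge0$, and put
$$b_{ij}=(a_{ij}\lambda_i-\epsilon_{ij}^+p_j)^+.$$
The pairs with $b_{ij}>0$ form the *transaction graph*. Consider the equations
$$\sum_jb_{ij}=w_i\quad\text{for all }i,\qquad \sum_ib_{ij}=\hat q_jp_j\quad\text{for all }j,\tag{1}$$
$$w_i=e_i-\gamma_i\cdot p\quad\text{for all }i.\tag{2}$$

**Proposition 1.** *A vector $p>0$ is an equilibrium price if and only if (1) and (2) hold for some $\lambda,w>0$.*

*Proof.* Substitute $y_{ij}=x_{ij}-\gamma_{ij}$. Buyer $i$ maximizes $\sum_ja_{ij}\ln(y_{ij}+\epsilon_{ij}^+)$ over $y_i\ge0$, with the budget $w_i$ given by (2). She can afford a bundle in her domain exactly when $w_i>0$. The Karush–Kuhn–Tucker conditions, with multiplier $1/\lambda_i$, say that $p_jy_{ij}=b_{ij}$ and that the budget is spent. The second half of (1) is market clearing. □

Thus (1) alone describes the *residual market*, with budgets $w$, supplies $\hat q$ and shifts $\epsilon^+$. For $w>0$ it has a unique equilibrium price $P(w)$, computable in polynomial time (Lemma 3).

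Some assumption is required for existence. With only one good, for instance, buyers receive amounts proportional to their budgets, and these may fall short of their needs.

**Definition 1.** *A market is* solvent *if $\gamma_i\cdot P(e)<e_i$ for every buyer $i$.*

In words, each buyer could pay for her needs at the prices that would prevail if all needs were handed out free. This can be tested in polynomial time, and it holds trivially for the markets of [4].

For fixed $k\le\infty$ and $\rho<1$, let $\mathrm{EQ}(k,\rho)$ be the following problem: given a solvent market with at most $k$ needy buyers and subsistence share at most $\rho$, find a rational equilibrium price.

We use three known results.

**Fact A** (Fan and Kim [13, Theorem 1]; see also Chen and Daskalakis [3]). Given evaluation access to an $\ell_1$-nonexpansive map $T:[0,1]^d\to[0,1]^d$, a rational point with $\|T(y)-y\|_1\le\nu$ can be found deterministically with $\mathrm{poly}(d,\log(1/\nu))$ evaluations and bit operations.

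**Fact B** (Papadimitriou [20]; Etessami and Yannakakis [12]). For polynomial time computable self-maps of a cube with Lipschitz constant $2^{\mathrm{poly}}$, finding such a point, with $\nu$ given in binary, is in PPAD.

**Fact C** (Mehta [19, Theorem 14]). It is PPAD-hard to find an exact fixed point of a self-map of a square given by a circuit with rational constants and gates for addition, maximum and multiplication by a rational constant.

We also use the standard size bounds and algorithms for linear programming and continued fractions [21].

## 3 Relation Between Budgets and Prices

We begin with a global form of the diagonal dominance in [4].

**Lemma 1.** *If $(\lambda,p,w)$ and $(\lambda',p',w')$ are nonnegative solutions of (1), then*
$$\sum_j\hat q_j(p_j-p'_j)^+\le\sum_i(w_i-w'_i)^+.$$

*Proof.* Let $I=\{i:\lambda_i>\lambda'_i\}$ and $J=\{j:p_j>p'_j\}$. By (1),
$$\sum_{j\in J}\hat q_j(p_j-p'_j)-\sum_{i\in I}(w_i-w'_i)=\sum_{i\notin I,\,j\in J}(b_{ij}-b'_{ij})-\sum_{i\in I,\,j\notin J}(b_{ij}-b'_{ij}).$$
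The right side is at most zero, since $b_{ij}$ is nondecreasing in $\lambda_i$ and nonincreasing in $p_j$. □

**Lemma 2.** *There is a polynomial $\varphi$ with the following property. Add to (1) any rational linear equations and weak inequalities in $(\lambda,p,w)$, and let $L$ be the total bit length. If a nonnegative point violates each constraint by at most $2^{-\varphi(L)}$, then an exact nonnegative solution exists. Given such a rational point, an exact rational solution can be computed in polynomial time.*

*Proof.* Fix the transaction graph of the given point. Require $a_{ij}\lambda_i\ge\epsilon^+_{ij}p_j$ on its edges and the reverse inequality elsewhere. Every $b_{ij}$ is now linear, so minimizing the largest violation is a linear program of size polynomial in $L$. For a suitable $\varphi$, its optimum is either zero or greater than $2^{-\varphi(L)}$. Hence it is zero. □

The next lemma concerns the gross substitutes case. We include a short proof because we need exact prices and must allow zero shifts.

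**Lemma 3.** *For $w>0$, system (1) has a unique nonnegative solution $(\lambda,P(w))$. It is positive, and for rational $w$ it can be computed in polynomial time. The map $P$ is continuous and piecewise affine, with finitely many polyhedral pieces.*

*Proof.* Let $Q_j=\hat q_j+\sum_i\epsilon^+_{ij}$. Given $y\ge0$, set $p_j=y_j/Q_j$, and let $\lambda_i$ be the unique solution of $\sum_jb_{ij}=w_i$. It is nondecreasing in $y$, and is found by sorting breakpoints as in [4]. Define
$$T_j(y)=\sum_i\max(a_{ij}\lambda_i,\epsilon^+_{ij}p_j)=y_j+\sum_ib_{ij}-\hat q_jp_j.$$
Then $T$ preserves the coordinatewise order, and $\sum_j(T_j(y)-y_j)=\|w\|_1-\hat q\cdot p$ is nonincreasing in $y$. As in Crandall and Tartar [10],
$$\|T(y)-T(y')\|_1\le\sum_j\big(T_j(y\vee y')-T_j(y\wedge y')\big)\le\|y-y'\|_1.$$

Truncate each $T_j$ at $Y=1+(1+\|w\|_1)\max_jQ_j/\hat q_j$. This gives a nonexpansive self-map of $[0,Y]^m$. If it moves $y$ by at most $\nu<1$, then $\hat q\cdot p\le\|w\|_1+1$. Hence every $y_j\le Y-1$, no truncation occurs at $y$, and (1) holds within $\nu$.

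Existence now follows from Brouwer's theorem, and computation from Fact A and Lemma 2. Lemma 1 gives uniqueness and continuity of the price, which determines $\lambda$. From $w>0$ we get $\lambda>0$. If $p_j=0$, some $b_{ij}$ would be positive, contradicting (1). Finally, the graph of $P$ is a finite union of polyhedral sets, one for each transaction graph. □

Now consider a solvent market with needy buyers $1,\dots,k$ and share at most $\rho$. Put
$$g=\frac{\rho}{1-\rho},\qquad W=\prod_{i\le k}\,[\,e_i-\gamma_i\cdot P(e),\ e_i\,].$$
For $w\in\mathbb R^k$, let $\bar w$ be the nearest point of $W$, extended by $\bar w_i=e_i$ for $i>k$. Solvency gives $\bar w>0$. Define
$$H_i(w)=e_i-\gamma_i\cdot P(\bar w)\quad(i\le k),\qquad F(w)=w-H(w).$$

**Lemma 4.** *In a solvent market the following hold.*

*(a) $H$ maps $\mathbb R^k$ into $W$, reverses order, and satisfies $\|H(w)-H(w')\|_1\le g\|w-w'\|_1$.*

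*(b) Every nonnegative solution of (1) and (2) gives an equilibrium price.*

*(c) From a rational $w$ with $\|F(w)\|_1\le2^{-\mathrm{poly}}$, for a suitable polynomial in the size of the market, an exact equilibrium can be computed in polynomial time. In particular, $\mathrm{EQ}(k,\rho)$ always has a solution and is in PPAD.*

*Proof.* (a) By Lemma 1, $P$ preserves order, so $0\le P(\bar w)\le P(e)$. This gives the first two claims. For the third, use $\sum_i\gamma_{ij}\le g\hat q_j$ and apply Lemma 1 in both directions.

(b) Equation (2) gives $w\le e$, so $p\le P(e)$ by Lemma 1. Solvency then gives $w>0$. Apply Lemma 3 and Proposition 1.

(c) Since $H(w)\in W$, we have $|\bar w_i-H_i(w)|\le|F_i(w)|$ for $i\le k$. So the solution of (1) with budgets $\bar w$ satisfies (2) within $\|F(w)\|_1$. Apply Lemma 2 and (b). The last claim follows from Brouwer's theorem and Fact B on the cube $[0,\|e\|_1]^k$. □

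## 4 Hardness for Three or Four Negative Shifts

We treat both cases together. The needy buyers are divided into *groups* of size $s$:

- for $k=3$, let $s=3$, with one group $\{1,2,3\}$;
- for $k=4$, let $s=2$, with groups $\{1,3\}$ and $\{2,4\}$.

Assume $\rho>(s-1)/s$, that is, $g>s-1$. Fix a rational $\sigma\in(0,1/10]$ such that
$$\gamma:=s-1+(s+1)\sigma\le g.$$
Note that $\gamma\le2.4$.

The members of a group will bid on each other's needs so that, to first order, their equilibrium conditions coincide. In both cases this leaves two degrees of freedom. The rest of the market, which has no negative shifts, evaluates a circuit on these two coordinates and returns a very small correction.

Write $[t]=\max(-1,\min(1,t))$. Let $B:[-1,1]^2\to[-1,1]^2$ be an instance of Fact C. We first remove negative coefficients, using double-rail logic [15] and Berkowitz's observation that negation is monotone on a slice [2].

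**Lemma 5.** *One can construct in polynomial time a circuit with inputs $t_1,\dots,t_k$ and gates*
$$t_v=\Big[c_v+\sum_{u<v}\alpha_{uv}t_u\Big],\qquad \alpha_{uv}\ge0,\quad k<v\le N,$$
*including two gates $o_1,o_2$, such that $t_{o_r}=-B_r([t_1],[t_2])$ for $r=1,2$ whenever the inputs of each group sum to zero.*

*Proof.* First allow negative coefficients. Compute $[t_1]$ and $[t_2]$. On the square, all values in the given circuit are bounded in absolute value by some $M=2^{\mathrm{poly}}$. Store them divided by $2M$, so that clipping does not affect the linear gates. For the maximum, use
$$\max(a,b)=b+\tfrac12\big([2(a-b)-1]+1\big)\qquad(|a-b|\le1).$$
At the end, multiply the outputs by $-2M$.

Now give each gate a twin that computes its negative, which is possible because $[\cdot]$ is odd. As the twin of an input, use the sum of the other inputs in its group. Replace every term with a negative coefficient by the corresponding positive multiple of the twin. □

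Set
$$\eta=\frac{\sigma}{400\,(1+\sum\alpha_{uv}+\sum|c_v|)},\qquad \zeta=\eta^{N+1}.$$
For an input $v$, let $\eta_v=\sigma/10$ and $\mu_v=\sigma$. For a gate $v$, let $\eta_v=\mu_v=\eta^v$.

The market has a good $V_v$ for each $v\le N$, a good $U_v$ for each gate, and goods $S_r,D_r$ for each $r\le k$. There are four kinds of buyers. Weights and shifts not mentioned are zero.

**Wires.** A wire of gain $\alpha$ from good $X$ to good $Y$ has budget $4\alpha$, weight 1 on both goods, and shift $2\alpha$ on $X$. Whenever $\alpha_{uv}>0$, there is a wire from $V_u$ to $U_v$ of gain $4\alpha_{uv}\eta_v/\eta_u$. For $r=1,2$ and $u\in\{r,o_r\}$, there is a wire from $V_u$ to $S_r$ of gain $\zeta/\eta_u$.

Let $\mathrm{in}(X)$ and $\mathrm{out}(X)$ be the total gains entering and leaving $X$. The ratios $\eta_v/\eta_u$ and $\zeta/\eta_u$ above are at most $\eta$, so all gains together sum to at most $1/100$.

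**Limiters.** For each gate $v$, one buyer has budget $2\eta_v$, and weight 1 and shift 1 on both $U_v$ and $V_v$.

**Needy buyers.** Buyer $r\le k$ has

- weight $\sigma$ and shift $-\gamma$ on $S_r$;
- weight $1+\sigma$ on $S_{r'}$ for each other member $r'$ of her group;
- weight $\sigma$ on $V_r$;
- weight 240 and shift 300 on $D_r$.

Her budget is $e_r=\gamma(1+\pi_r)<10$, where $\pi_r=\gamma-\sigma+3\,\mathrm{in}(S_r)$.

**Anchors.** An anchor has weight 1 on a single good and spends her whole budget on it. The supplies and anchor budgets are as follows, and all are positive.

| Good | Supply | Anchor budget |
|---|---|---|
| $V_v$ | $1-\mathrm{out}(V_v)$ | $1-2\,\mathrm{out}(V_v)-\mu_v$ |
| $U_v$ | $1$ | $1+4\eta_vc_v-\eta_v-3\,\mathrm{in}(U_v)$ |
| $D_r$ | $300$ | $300$ |
| $S_r$ | $1+\gamma$ | no anchor |

There are exactly $k$ negative shifts, and the subsistence share is $\gamma/(1+\gamma)\le\rho$.

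**Lemma 6.** *Solve (1) with $0<w_r\le e_r$ for the needy buyers and with full budgets for the others. Put $x_r=\lambda_r-1$, and let $X_r$ be the sum of the $x_{r'}$ over the group of $r$. Evaluate the circuit on the inputs $t_r=10x_r$. Let $\theta_r=t_r+t_{o_r}$ for $r\le2$, and $\theta_r=0$ for $r>2$. Then*
$$w_r-e_r+\gamma\,p(S_r)=\gamma(1+\sigma)X_r+120\,(x_r-\tfrac14)^++\gamma\zeta\theta_r.\tag{3}$$
*Moreover, the market is solvent.*

*Proof.* Let $b$ be the spending of buyer $r$ on $D_r$. Clearing gives $300\,p(D_r)=300+b$. So $b=(240\lambda_r-300-b)^+$, that is, $b=120(x_r-\frac14)^+$. Her other weights sum to $\gamma$, and hence
$$w_r=\gamma(1+x_r)+120\,(x_r-\tfrac14)^+.\tag{4}$$
Since $0<w_r<10$, we have $-1<x_r\le1/3$.

Write $d(X)=p(X)-1$. A wire of gain $\alpha$ from $X$ to $Y$ spends $\alpha(1-d(X))^+$ on $X$. If $d(X)\le1$, it therefore spends $\alpha(3+d(X))$ on $Y$.

Apart from its anchor and outgoing wires, $V_v$ has one buyer: the needy buyer if $v$ is an input, and the limiter if $v$ is a gate. Write her spending on it as $\mu_v+f_v$. In both cases $|f_v|\le\mu_v<1$. With $\beta=\mathrm{out}(V_v)$ and $d=d(V_v)$, clearing reads
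$$(1-\beta)(1+d)-\beta(1-d)^+=1-2\beta+f_v.$$
The left side is strictly increasing in $d$, and equals $1-2\beta+d$ for $d\le1$. Thus $d(V_v)=f_v$.

We show by induction that $f_v=\eta_vt_v$. For an input, $f_v=\sigma x_v=\eta_vt_v$. For a gate, let $y=c_v+\sum_u\alpha_{uv}t_u$. The limiter spends $\eta_v-f_v$ on $U_v$, so clearing gives $d(U_v)=4\eta_vy-f_v$. Her two expenditures are $(\lambda-p(U_v))^+$ and $(\lambda-p(V_v))^+$, and they sum to $2\eta_v$. Therefore
$$\frac{f_v}{\eta_v}=\Big[\frac{p(U_v)-p(V_v)}{2\eta_v}\Big]=\Big[2y-\frac{f_v}{\eta_v}\Big].$$
The unique solution is $f_v/\eta_v=[y]=t_v$.

The residual supply of $S_r$ is 1, so its price is the residual spending on it:
$$p(S_r)=\pi_r+\sigma x_r+(1+\sigma)(X_r-x_r)+\zeta\theta_r.\tag{5}$$
Equations (4) and (5) give (3).

Finally, $|\zeta\theta_r|\le\mathrm{in}(S_r)\le1/100$. So (5) gives $p(S_r)\le\pi_r+\gamma/3+1/100<\pi_r+1$, that is, $\gamma\,p(S_r)<e_r$. At $w=e$ this is solvency. □

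**Lemma 7.** *The equilibria of this market correspond bijectively to the fixed points of $B$, through $(t_1,t_2)=(10x_1,10x_2)$.*

*Proof.* By Proposition 1, we have an equilibrium exactly when (3) vanishes for all $r$. Suppose it does.

Each group has exactly one member $r^*>2$. Assume that $x_{r^*}>1/4$. Her equation gives $X_{r^*}<0$. Each other member $r$ of the group then satisfies $120(x_r-\frac14)^++\gamma\zeta\theta_r>0$. Since $t_{o_r}\le1$, this forces $x_r>-1/10$. But then $X_{r^*}>1/4-2/10>0$, a contradiction.

Hence $x_{r^*}\le1/4$, and her equation gives $X_{r^*}=0$. Every group now sums to zero, so by Lemma 5, for $r=1,2$,
$$120\,(x_r-\tfrac14)^++\gamma\zeta\big(t_r-B_r([t_1],[t_2])\big)=0.$$
If $x_r>1/4$, both terms are positive. So the first term is zero, and $(t_1,t_2)$ is a fixed point of $B$.

Conversely, a fixed point determines $x_1,x_2$, and the zero sums determine the other $x_r$, with $|x_r|\le1/5$. Equation (4) then gives budgets $0<w_r\le e_r$. As (4) is strictly increasing in $x_r$, these budgets reproduce $x$, and (3) vanishes. □

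**Proposition 2.** *$\mathrm{EQ}(3,\rho)$ is PPAD-hard for $\rho>2/3$, and $\mathrm{EQ}(4,\rho)$ is PPAD-hard for $\rho>1/2$. This holds even for strict markets with exactly three, respectively four, negative shifts.*

*Proof.* By Fact C and Lemmas 5–7, it remains to make the market strict. Replace every zero weight and every zero shift by $\nu\in(0,1]$. The needs and the share do not change.

A nonnegative solution of the new system (1) with $w\le e$ satisfies $p_j\le\|e\|_1/\hat q_j$. It also satisfies $\lambda_i\le(e_i+(\epsilon^+_{ij}+1)p_j)/a_{ij}$ for each originally positive weight $a_{ij}$. These bounds do not depend on $\nu$. At such a point, the old and new values of $b_{ij}$ differ by at most $\nu(\lambda_i+p_j)$. So for a suitable $\nu=2^{-\mathrm{poly}}$, the point solves the old system (1) to the accuracy required by Lemma 2.

If the new market were not solvent, Lemma 2 would give an exact solution of the old system with $w=e$ and $\gamma_i\cdot p\ge e_i$ for some $i$. This contradicts Lemma 6. In the same way, Lemmas 2 and 4(b) turn any rational equilibrium of the new market into an equilibrium of the old one in polynomial time. □

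*Remark.* Keep only the group $\{1,3\}$ of the case $s=2$, and let $B$ be the $h$-th iterate of $t\mapsto1-2|t|$. The proofs of Lemmas 5–7 then give, for any $\rho>1/2$, a solvent market of size polynomial in $h$ with two needy buyers and exactly $2^h$ equilibria. Algorithms for $\rho>1/2$ therefore cannot rely on uniqueness or on convexity of the equilibrium set.

## 5 Solution Below the Thresholds

By Lemma 4(c), it suffices to make $\|F\|_1$ exponentially small.

**Lemma 8.** *For rational $w$ and nonzero $u\in\{0,1\}^k$, the equation $u\cdot F(w+tu)=0$ has a unique root $t$, which can be computed exactly in polynomial time.*

*Proof.* Since $H$ reverses order, the left side increases in $t$ with slope at least 1. The root satisfies $|t|\le\|w\|_1+\|e\|_1$. Fix the transaction graph at the root, and fix which coordinates are clipped to which ends of $W$. The conditions on $(t,\lambda,p)$ then define a nonempty rational polyhedron of polynomial size, on which $t$ is constant by uniqueness. So $t$ is a rational of polynomial length. Bisection and continued fractions recover it. □

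**Proposition 3.** *$\mathrm{EQ}(\infty,1/2)$ is solvable in polynomial time, and so is $\mathrm{EQ}(2,\rho)$ for every $\rho<1$.*

*Proof.* If $\rho\le1/2$, then $H$ is nonexpansive and Fact A applies. One needy buyer is handled by Lemma 8.

For two, let $t(a)$ be the root of $F_2(a,t)=0$, computed by Lemma 8. Since $F_2$ has slope at least 1 in $t$ and is $g$-Lipschitz in $a$, the function $t(a)$ is $g$-Lipschitz. Hence $F_1(a,t(a))$ is $(1+g)^2$-Lipschitz. It is nonpositive at $a=0$ and nonnegative at $a=e_1$, so bisection completes the proof. □

For three needy buyers we pass to the plane, where $|\cdot|$ denotes the Euclidean norm.

**Definition 2.** *Let $0<c\le1$. A map $G:\mathbb R^2\to\mathbb R^2$ is a* $c$-field *if it is 1-Lipschitz, $\operatorname{div}G\ge c$ almost everywhere, and $G(v)\cdot v\ge c$ on the boundary of $[-1,1]^2$.*

**Lemma 9.** *Let $k=3$ and $\rho<2/3$, and put $c=(2-g)/48$. There are a $c$-field $G$ and a map $\omega:\mathbb R^2\to\mathbb R^3$, both exactly computable in polynomial time at rational points, such that $\|F(\omega(v))\|_1\le144\,\|e\|_1\,|G(v)|$.*

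*Proof.* Let $\mathbf 1=(1,1,1)^T$. By Lemma 8, there is a unique point $w(v)=(v_1,v_2,0)^T+t\mathbf 1$ at which $F_1+F_2+F_3=0$. Define
$$G_0(v)=(F_1-F_3,\ F_2-F_3)(w(v)).$$
Then $\|F(w(v))\|_1\le3|G_0(v)|$. Since $H$ takes values in $W$, we also have $|G_0(v)-v|\le2\|e\|_1$.

Cover $\mathbb R^3$ by finitely many closed, full-dimensional polyhedra on which $F$ is affine. On each, its matrix is $A=I+M$, where $M$ is nonnegative with column sums at most $g<2$, by Lemma 4(a). The set of $v$ for which $w(v)$ lies in this piece is a closed polyhedron. On it, $F(w(v))=E\,(v_1,v_2,0)^T+\text{const}$, where
$$E=A-\frac{(A\mathbf 1)(\mathbf 1^TA)}{\mathbf 1^TA\mathbf 1}.$$
Both matrices on the right have entries in $[0,3]$. So the partial derivatives of $G_0$ are at most 6 in absolute value, and $G_0$ is 12-Lipschitz. Since $E\mathbf 1=0$,
$$\operatorname{div}G_0=E_{11}-E_{31}+E_{22}-E_{32}=\operatorname{tr}E=\operatorname{tr}A-\frac{(\mathbf 1^TA)(A\mathbf 1)}{\mathbf 1^TA\mathbf 1}\ge3-(1+g)=2-g.$$
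The inequality uses $\mathbf 1^TA\le(1+g)\mathbf 1^T$ and $A\mathbf 1\ge0$.

Put $R=4\|e\|_1$, $\omega(v)=w(Rv)$ and $G(v)=G_0(Rv)/(12R)$. For $|v|\ge1$ we have $G(v)\cdot v\ge(|v|^2-|v|/2)/12\ge1/24\ge c$. The other requirements follow by scaling. □

Now fix $c$, and let $G$ be any $c$-field that takes rational values at dyadic points. We seek a point with $|G|\le\nu$, where $0<\nu\le1/2$, and we write $\ell=\lceil\log_2(1/\nu)\rceil$. Implied constants depend only on $c$. The algorithm stops as soon as it evaluates such a point, so in describing it we assume that every value seen has norm greater than $\nu$.

Call a segment *safe* if $G(z)\cdot G(z')>0$ for all points $z,z'$ on it. Every part of a safe segment is safe. A segment $uv$ with $G(u)\ne0$ is safe whenever
$$|u-v|\le|G(u)|/2,\tag{6}$$
since $G$ then stays within $30^\circ$ of $G(u)$. A *safe path* is a polygonal path made of safe segments.

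The divergence condition is used only in the next lemma.

**Lemma 10.** *There is a constant $C$ with the following property. Given a dyadic point $u$ with $\delta=|G(u)|>0$, one can find, with $O(1)$ evaluations, a safe path of $O(1)$ segments from $u$ to a point where $|G|\ge2\delta$. The path stays within distance $(C+1)\delta$ of $u$.*

*Proof.* The map $\Psi(v)=v+\frac c2G(v)$ is Lipschitz and injective. Since $|\det DG|\le1$, almost everywhere
$$\det D\Psi=1+\tfrac c2\operatorname{div}G+\tfrac{c^2}4\det DG\ge1+\tfrac{c^2}4.$$
So $\Psi$ multiplies areas by at least this factor. Choose an integer $T\ge1$ with $(1+c^2/4)^T>(1+3T)^2$, and let $C=2^T$. Let $\Delta$ be the disc of radius $\delta/2$ about $u$.

Suppose that $|G(\Psi^tv)|<3\delta$ for all $v\in\Delta$ and $0\le t<T$. Then $\Psi^T(\Delta)$ lies within distance $(1+3T)\delta/2$ of $u$, which its area does not permit. So for some $v\in\Delta$ there is a first $t<T$ with $|G(\Psi^tv)|\ge3\delta$.

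The polygonal path $u,v,\Psi v,\dots,\Psi^tv$ stays within distance $(1+3T)\delta/2\le C\delta$ of $u$. Each of its at most $T$ segments satisfies (6), so $|G|$ falls by a factor of at most 2 along each. Thus $|G|\ge\delta/C$ on the whole path.

To find a comparable path, take a power of two $\mu$ with $\delta/(16C)<\mu\le\delta/(8C)$. Evaluate $G$ at the $O(1)$ points of $\mu\mathbb Z^2$ within distance $(C+1)\delta$ of $u$. Search among them from $u$, along segments that satisfy (6).

This search succeeds. Indeed, sample the path above at spacing at most $\mu$ and round the samples to the grid. Consecutive rounded points are within $3\mu$ of each other, and at each of them $|G|\ge\delta/C-\mu\ge7\mu$. So (6) holds at every step. At the last point, $|G|\ge3\delta-\mu\ge2\delta$. □

**Lemma 11.** *Let $D=2C+5$, and let $r\le1$ be a power of two. Given dyadic points with $|u-v|\le2r$, one can find, with $O(\ell^2)$ evaluations, a safe path of $O(\ell)$ segments from $u$ to $v$ that stays within distance $Dr$ of $u$.*

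*Proof.* Starting from a point $z$, apply Lemma 10 until $|G|\ge r$. Then move to a nearest point of $\frac r2\mathbb Z^2$, which is safe by (6). Break all ties deterministically, and call the endpoint the *hub* of $z$.

There are at most $\ell$ applications of Lemma 10, and their values of $\delta$ sum to less than $2r$. So the path to the hub has $O(\ell)$ segments and stays within distance $(2C+3)r$ of $z$. In particular, the points of the segment $uv$ have only $O(1)$ different hubs.

Maintain a set $\mathcal S$ of hubs already joined to $u$, beginning with the hub of $u$. Suppose that the hub of $v$ is not in $\mathcal S$. Bisect $uv$, always keeping one endpoint $z$ whose hub is in $\mathcal S$ and one endpoint $z'$ whose hub is not. After $O(\ell)$ steps, $|z-z'|\le\nu/2$, so $zz'$ is safe. This joins the hub of $z$ to the hub of $z'$, and we add the latter to $\mathcal S$. After $O(1)$ repetitions, $\mathcal S$ contains the hub of $v$. □

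We call the resulting path a *link*.

**Proposition 4.** *For fixed $c$, a point where a $c$-field has norm at most $\nu$ can be found deterministically with $O(\ell^4)$ evaluations, at dyadic points of $O(\ell^2)$ bits. The additional time is polynomial in $\ell$ and the length of the values returned.*

*Proof.* We evaluate $G$ at every vertex of every path constructed. The winding number of $G$ along a closed safe path equals the winding number about the origin of the polygon through these values, so it can be computed exactly. It is additive over integer combinations of closed paths. If it is nonzero, every disc containing the path contains a zero of $G$.

We maintain a closed safe path $Z$ with $O(\ell)$ segments and nonzero winding number, inside a disc of radius $R$. Initially $R=2$, and $Z$ is the boundary of $[-1,1]^2$. There $|G|\ge c/\sqrt2$ and $G$ points outward, so $O(1)$ safe segments suffice and the winding number is 1.

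Fix a power of two $K\ge2(D+3)$. One round, with $r=R/K$, goes as follows.

1. Cut each segment of $Z$ into $2K$ equal pieces, each of length at most $r$.
2. For each resulting vertex $z$, round its coordinates down to a point $\hat z\in r\mathbb Z^2$, and construct a link from $z$ to $\hat z$.
3. Take the smallest grid rectangle containing all the $\hat z$. For each of its $O(1)$ grid edges, construct one link between the endpoints.

For each piece $zz'$, the points $\hat z$ and $\hat z'$ are joined in the rectangle by at most two grid edges. Form a closed path from the piece $zz'$, the link from $z'$ to $\hat z'$, the links of those grid edges, and the reversed link from $z$ to $\hat z$. Also form a closed path from the four links around each grid cell.

Subtract the closed paths of the first kind from $Z$. What remains is a closed walk in the grid, with each edge replaced by its link. A closed walk in a rectangular grid is an integer combination of cell boundaries. Hence $Z$ is an integer combination of the new closed paths, and one of them has nonzero winding number. Take it as the new $Z$.

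The new path lies in a disc of radius $(D+3)r\le R/2$. It consists of at most four links and one further segment, so the bound on its number of segments does not grow from round to round.

After $O(\ell)$ rounds, $R\le\nu/2$. Every vertex is then within distance $\nu$ of a zero, so the algorithm has stopped. Each round constructs $O(\ell)$ links, which gives $O(\ell^4)$ evaluations in all. The grids used have coordinates of $O(\ell)$ bits, and subdivision and bisection add $O(\ell)$ bits per round. □

Lemma 9, Proposition 4 and Lemma 4(c) together solve $\mathrm{EQ}(3,\rho)$ in polynomial time for each fixed $\rho<2/3$. Combining this with Propositions 2 and 3, and with membership in PPAD, we obtain the classification.

**Theorem 1.** *Fix $k\le\infty$ and $\rho<1$. Consider the problem of computing an exact equilibrium price in a solvent Fisher market with logarithmic utility functions, at most $k$ needy buyers, and subsistence share at most $\rho$.*

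*(a) The problem is PPAD-complete if $k\ge3$ and $\rho>2/3$, or if $k\ge4$ and $\rho>1/2$. This holds even when all weights are positive and all shifts are positive except three, respectively four.*

*(b) The problem is solvable in deterministic polynomial time if $k\le2$, if $\rho\le1/2$, or if $k=3$ and $\rho<2/3$.*

## 6 Conclusion and Discussion

For solvent markets with logarithmic utility functions, we have classified exact equilibrium computation by the number of needy buyers and the subsistence share, with the exception of $\mathrm{EQ}(3,2/3)$. At that point the planar field has nonnegative divergence, which is too weak for Lemma 10, while our reduction needs $\sigma>0$.

The constants in Proposition 4 grow quickly as $c$ tends to zero, and we have not tried to optimize them. The lower bounds use exponentially small gains, so they say nothing about coarse approximations. It would be interesting to know whether the threshold $1/2$ also governs constant-error equilibria when the number of needy buyers is unbounded.
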